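# Sparse but Unlearnable: Computational Limits of Dictionary Learning for Big, Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—K-SVD and its distributed variant, cloud K-SVD, search for a dictionary in which given data are sparse. This paper asks whether the existence of such a dictionary lets an efficient algorithm find a useful one. The algorithm may use polynomially more atoms and many more nonzero coefficients than necessary. Assuming that sparse noisy parities are pseudorandom, we show that the answer is no. Data that are exactly $T_0$-sparse in $K$ atoms, with $T_0$ constant, can be computationally indistinguishable from white noise. For any fixed $a$ and large $T_0$, no efficient algorithm then captures one percent of their energy with $K^a$ atoms and sparsity $T_0^{1+c}$, where $c=c(a)>0$. For exact representation, $K^{\Theta(T_0)}$ atoms are both sufficient and necessary in polynomial time. Accurate learning remains hard when the true dictionary is square and arbitrarily close to the identity. Under a lattice assumption, hardness also holds for incoherent, barely overcomplete dictionaries, with a gap in sparsity that is polynomial in the dimension. The bounds apply to every network, regardless of how much its sites communicate.

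**Index Terms**—Computational hardness, dictionary learning, improper learning, K-SVD, pseudorandomness, sparse coding.

## I. Introduction

If data lie near a low-dimensional subspace, the singular value decomposition finds that subspace, however the samples are distributed within it. Dictionary learning replaces the subspace by a union of subspaces, each spanned by a few columns (atoms) of a common dictionary. Its best-known algorithm is K-SVD [1]. Raja and Bajwa [2] showed that a network of sites can follow the iterations of K-SVD without pooling its data. Their analysis compares the distributed dictionary with the centralized one, and so does not say whether either fits the data well.

This paper addresses that underlying question. Suppose the data have an exact sparse representation. Can any efficient algorithm find a comparable one? We favor the algorithm in three ways: (*i*) it sees all the data; (*ii*) it may return any dictionary, including one polynomially larger than the true one; and (*iii*) it may use more atoms per sample than the true representation does. Such algorithms are called *improper* learners. Hardness of finding the optimal dictionary does not rule them out.

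### A. Our Contributions

Our first contribution is to show that a union of subspaces can be invisible to efficient algorithms. We construct data with an exact representation of constant sparsity that cannot be efficiently distinguished from independent random signs. The optimal relative error is zero, while every efficient improper learner has relative error close to one (Theorem 1).

Our second contribution is to show that good conditioning does not remove the difficulty. Accurate learning is hard even when the dictionary is square and known in advance to within an arbitrarily small error. This holds from polylogarithmic to nearly linear sparsity (Theorem 2).

Our third contribution determines, up to a constant in the exponent, how many atoms an efficient algorithm needs for exact representation. The answer is $K^{\Theta(T_0)}$, the cost of learning each subspace separately (Theorem 3).

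These results assume the hardness of sparse noisy parities. Our fourth contribution rests on a lattice assumption instead. It treats incoherent dictionaries with $n+o(n)$ atoms in dimension $n$, and separates sparsity $n^{1-c}$ from sparsity $\Omega(n/\log n)$ (Theorem 4). Some complexity assumption is unavoidable: if $\mathrm P=\mathrm{NP}$, the exact representations in Theorems 1–3 can be found efficiently.

### B. Relationship to Previous Work

The standard recovery guarantees [3]–[8] use a probabilistic model of the coefficients. Awasthi and Vijayaraghavan [9] allow most supports to be adversarial, but keep the nonzero values random. Spielman, Wang, and Wright [3] asked which deterministic assumptions on the coefficients would suffice. Our results show that sparsity alone does not.

Two works give positive results without a generative model. Bhaskara and Tai [10] assume unit-norm atoms and $\|x_s\|_2^2\le\Lambda\|y_s\|_2^2$ for each sample $y_s$ with code $x_s$. They come within $\epsilon$ of the optimal relative error, inflating the dictionary size and the sparsity by factors polynomial in $T_0$, $\Lambda$, and $1/\epsilon$. Hazan and Ma [11] compress groups of samples with a decoder based on convex relaxation. On the negative side, Tillmann [12] proved worst-case hardness of exact and approximate dictionary learning with a prescribed number of atoms. Gupte, Vafa, and Vaikuntanathan [13] derived hardness of sparse regression with a known design from lattice problems. To our knowledge, earlier work does not exclude learners that are allowed an arbitrary polynomial number of atoms.

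Our proofs use several known ideas. Cryptographic barriers to improper learning go back to Kearns and Valiant [14]. Daniely [15] combined noisy parities with a low-degree polynomial that usually equals the parity, in order to prove hardness of learning halfspaces. Alman and Williams [16] used such polynomials to write Hadamard matrices as low rank plus sparse, and [17] relates those decompositions to sparse factorizations. Polynomial liftings of lattice problems appear in [18], [19]. Uniform convergence over dictionaries is studied in [20]. What is new here is the conversion of pseudorandom sources into exactly sparse data, and the resulting limits on dictionary learning.

### C. Notation and Paper Organization

The $s$th column of $Y$ is $y_s$, and similarly for other matrices. We write $\|\cdot\|_0$ for the number of nonzero entries, $\|\cdot\|_2$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The coherence of a dictionary is the largest absolute inner product between distinct normalized atoms. Logarithms are natural, and "w.h.p." means with probability $1-o(1)$. Noninteger budgets are rounded down.

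Sec. II states the problem, and Sec. III describes our main construction. Sec. IV gives the assumptions and results, and Sec. V concludes. All proofs are in the appendices.

## II. Problem Formulation

Let $N$ sites hold blocks $Y_1,\dots,Y_N$ of a data matrix $Y=[Y_1\ \cdots\ Y_N]\in\mathbb R^{n\times S}$. A *$(K,T_0)$-representation* of $Y$ is a pair $D\in\mathbb R^{n\times K}$, $X\in\mathbb R^{K\times S}$ with $\|x_s\|_0\le T_0$ for all $s$. Its *error* is
$$\frac{\|Y-DX\|_F^2}{\|Y\|_F^2}.\tag{1}$$
This is the objective of [1], [2], scaled so that $X=0$ has error one. The norms of the atoms can be absorbed into $X$, so we do not fix them.

A *$(K',T')$-learner* maps $Y$ to a $(K',T')$-representation with rational entries. Algorithms are modeled as randomized circuits, and are *efficient* if their size is polynomial in the input length. Two sequences of random inputs are *indistinguishable* if every efficient test accepts them with probabilities that differ by $o(1)$. That difference is the test's *advantage*.

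The task is trivial when $K'\ge S$, since each sample can be its own atom. We therefore study the big-data regime $K'\ll S$. One machine can simulate any network whose total work is polynomial. Hence lower bounds for efficient learners hold for every topology and every division of the data. In particular, they apply to cloud K-SVD run for polynomial time.

## III. A Generator of Pseudorandom Sparse Data

We first recall how a parity is imitated by a polynomial of much lower degree. We then use this polynomial to generate data.

### A. Parities and Low-Degree Polynomials

Let $r$ and $\Delta$ be positive integers. Put $\ell=r\Delta$ and $w_0=\lceil(\ell-\Delta)/2\rceil$, and define
$$p(w)=(-1)^{w_0}\sum_{k=0}^{\Delta}(-2)^k\binom{w-w_0}{k}.$$
By the binomial theorem,
$$p(w)=(-1)^w\quad\text{for all integers }w\text{ with }|w-\ell/2|\le\Delta/2.\tag{2}$$
For $t\in\{\pm1\}^\ell$, let $w(t)$ be the number of negative entries. The function $p(w(t))$ is symmetric and has degree at most $\Delta$. Therefore
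$$p(w(t))=\sum_{|J|\le\Delta}c_{|J|}\prod_{i\in J}t_i\tag{3}$$
for some rational numbers $c_0,\dots,c_\Delta$.

### B. From Parities to Sparse Representations

Algorithm 1 evaluates noisy parities of $q$ secret keys on the same $S$ random sets.

> **Algorithm 1:** Generation of pseudorandom sparse data
>
> **Input:** Integers $M,r,\Delta,q,S$ and a constant $\kappa>0$. Put $\ell=r\Delta$.
>
> 1. Draw independent uniform keys $t_1,\dots,t_q\in\{\pm1\}^M$.
> 2. Draw independent uniform $\ell$-subsets $A_1,\dots,A_S$ of $\{1,\dots,M\}$.
> 3. Draw independent signs $\xi_{js}$, each negative with probability $M^{-\kappa}$.
> 4. Set $Z_{js}=\xi_{js}\prod_{i\in A_s}t_{j,i}$.
>
> **Return:** $A=(A_1,\dots,A_S)$ and $Z\in\{\pm1\}^{q\times S}$.

Call a set $J\subseteq\{1,\dots,M\}$ with $|J|\le\Delta$ a *feature*. There are $F\le(M+1)^\Delta$ features. Define $G\in\mathbb R^{q\times F}$, $\Phi\in\mathbb R^{F\times S}$, and $E\in\mathbb R^{q\times S}$ by
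$$G_{jJ}=\prod_{i\in J}t_{j,i},\qquad \Phi_{Js}=c_{|J|}\mathbf 1\{J\subseteq A_s\},\qquad Z=G\Phi+E.\tag{4}$$
The columns of $\Phi$ are sparse by construction, and those of $E$ are sparse because of (2). The key point is a difference of exponents. There are only about $M^{\ell/r}$ features, whereas $Z$ remains pseudorandom for $M^{\Omega(\ell)}$ samples.

We use (4) in two ways. For Theorem 1 we cut the columns of $E$ into short pieces and make every possible piece an atom. For Theorem 2 we append $\Phi$ to the data, so that $G$ becomes a small off-diagonal block of a square dictionary.

## IV. Hardness of Dictionary Learning

### A. Preliminaries

Each of our lower bounds uses one of the following assumptions.

**[A1]** *(Sparse learning parity with noise.)* There is $\kappa\in(0,1/8]$ such that the following holds for every $b$, all sufficiently large $M$, and all integers $\ell$ with $1/\kappa\le\ell\le\kappa\log M$. Draw a uniform key $t\in\{\pm1\}^M$. Then draw $\lfloor M^{\kappa\ell}\rfloor$ independent pairs $(A_s,\xi_s\prod_{i\in A_s}t_i)$ as in Algorithm 1. No circuit of size $M^{b\ell}$ distinguishes these, with advantage $1/2$, from pairs whose second entries are independent uniform signs.

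**[A2]** *(Exponential hardness of continuous learning with errors.)* There is $\kappa'>0$ such that the following holds for all sufficiently large $m$. Draw a uniform unit vector $w\in\mathbb R^m$. Then draw $\lfloor2^{\kappa'm}\rfloor$ independent pairs
$$\big(z,\ \sqrt m\,\langle z,w\rangle+\xi/m \bmod 1\big),\qquad z\sim\mathcal N(0,I_m),\ \xi\sim\mathcal N(0,1).$$
No circuit of size $2^{\kappa'm}$ distinguishes these, with advantage $2^{-\kappa'm}$, from pairs whose second entries are independent and uniform on $[0,1)$.

Assumptions of the form A1 are widely used in cryptography and learning theory [15], [21], [22]. Known efficient attacks need roughly $M^{\ell/2}$ equations at constant noise, and sum-of-squares lower bounds support this threshold [23]. Theorems 1 and 3 use A1 only for constant $\ell$. The problem in A2 was introduced by Bruna, Regev, Song, and Tang [24]. They gave a quantum reduction to it from worst-case lattice problems in dimension $m$ with polynomial approximation factors. The best known algorithms for those problems take time $2^{\Omega(m)}$.

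### B. Main Results

**Theorem 1 (Exactly Sparse Data Can Look Like White Noise).** *Assume A1. For every integer $a\ge1$ there is $c>0$ with the following property. For every $\epsilon\in(0,1)$ and every sufficiently large constant $T_0$, there is a sequence of random matrices $Y\in\{\pm1\}^{n\times S}$, with $K\to\infty$, $n=\Theta(\log K)$, and $S=K^{a+1}$, such that:*

1. *W.h.p., $Y$ has a $(K,T_0)$-representation with error zero. With unit-norm atoms, it satisfies $\|x_s\|_2^2\le T_0^8\|y_s\|_2^2$ for all $s$.*
2. *$Y$ is indistinguishable from a matrix of independent uniform signs.*
3. *Every efficient $(K^a,T_0^{1+c})$-learner has error at least $1-\epsilon$ w.h.p.*

Since $T_0$ is constant, sparse coding in a known dictionary takes polynomial time. The difficulty therefore lies entirely in finding the dictionary. The coefficient bound in part 1 means that the algorithm of [10] achieves any fixed positive error on these data with sparsity $T_0^{O(1)}$. Part 3 shows that a polynomial loss in sparsity is necessary. Appending zero rows extends parts 1 and 3 to any larger dimension up to $K$.

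The representation in Theorem 1 relies on cancellation between atoms. The next theorem excludes such cancellation.

**Theorem 2 (Nearly Orthonormal Dictionaries).** *Assume A1. For every integer $a\ge1$ and every $\gamma\in(0,1)$ there is $C$ with the following property. Let the integers $g,T_0$ and the real number $\delta$ depend on $n$ and satisfy*
$$\log n\le g\le\exp(\log^{1/3}n),\qquad g^C\le T_0\le n/g^C,\qquad 2^{-n}\le\delta\le1/2.$$
*Then there are random matrices $Y\in\mathbb Q^{n\times S}$, with $S=n^{a+3}$, such that:*

1. *W.h.p., $Y$ has an $(n,T_0)$-representation with error zero and $\|D-I\|_2\le\delta$.*
2. *W.h.p., $Y$ has an $(n,T_0)$-representation with $D$ orthogonal and error at most $9\delta^4$.*
3. *Every efficient $(n^a,gT_0)$-learner has error at least $\delta^2g^{-C}\min\{1,T_0/n^\gamma\}$ w.h.p.*

For example, let $\delta$ be a small constant, $T_0=\lceil n^\gamma\rceil$, and $g=\lceil\log n\rceil$. Then noiseless data from an almost perfectly conditioned dictionary cannot be fitted below an inverse polylogarithmic error. The identity is a $\delta$-accurate initialization, so even local convergence guarantees need assumptions on the coefficients. Taking $\delta=2^{-n}$ in parts 2 and 3 shows that, for orthogonal dictionaries, no efficient learner approximates (1) within a factor $2^n$.

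**Theorem 3 (Number of Atoms Needed for Exact Representation).**

1. *For every constant $T_0$, there is an efficient $(T_0K^{T_0}(1+\log S),T_0)$-learner that has error zero whenever $Y$ has a $(K,T_0)$-representation with error zero.*
2. *Assume A1. For every sufficiently large constant $T_0$, there is a sequence of random integer matrices $Y$, with $K\to\infty$, $n=\Theta(\log K)$, and $S\le K^{T_0}$, that w.h.p. have a $(K,T_0)$-representation with error zero. Yet w.h.p. every efficient $(K^{\kappa T_0/20},n-1)$-learner reproduces only $o(S)$ columns exactly.*

Part 1 is a greedy covering argument. Part 2 shows that its exponent has the right order, even if the learner may use any nontrivial sparsity.

**Theorem 4 (Hardness from Lattices).** *Assume A2. For all integers $a,b\ge1$ and every $\epsilon\in(0,1/2)$, there are $c>0$ and random matrices $Y\in\mathbb R^{n\times S}$, with $S=n^{a+3}$, such that:*

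1. *W.h.p., $Y$ has an $(n+n^\epsilon,n^{1-c})$-representation with error at most $\epsilon$ and coherence at most $n^{-1/2+\epsilon}$.*
2. *Every test of size $n^b$ has advantage $o(1)$ in distinguishing $Y$ from a matrix of independent standard Gaussian entries.*
3. *Every $(n^a,cn/\log n)$-learner of size $n^b$ has error at least $1-\epsilon$ w.h.p.*

Here real inputs are rounded to $n$ binary places, which changes none of the estimates. The order $n/\log n$ in part 3 is optimal. To see this, split the coordinates into blocks of length $\lfloor\log n/\log(3/\sqrt\epsilon)\rfloor$, and take a $\sqrt\epsilon$-net of the unit sphere in each block. This gives at most $n^2$ atoms, and error at most $\epsilon$ at sparsity $O(n/\log n)$, for any data. Thus, on the data of Theorem 4, a learner improves on the sparsity of this fixed dictionary by at most a constant factor.

### C. Roadmap to Theorems 1–4

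Each lower bound has three steps. We exhibit a sparse representation of the data. We show that the data are indistinguishable from a null model. Finally, we show that the null model has no good representation, even under the learner's larger budgets. A successful learner would then give an efficient test, because its output can be checked.

The first supporting result supplies the first two steps for Algorithm 1.

**Theorem 5 (Properties of the Generator).** *Let $M,S\to\infty$, with $1/\kappa\le\ell\le\kappa\log M$ and $q,S\le M^{\kappa\ell/5}$. Suppose that $3e^{-\Delta/(2r)}\le\eta\le1/2$ and $\eta q\ge6\log S$. Then:*

1. *Every column of $\Phi$ satisfies $\|\phi_s\|_0\le2^\ell$ and $1/2\le\|\phi_s\|_2^2\le256^\ell$. The entries of $E$ belong to a fixed set of at most $2\ell+2$ numbers, each of magnitude at most $2\cdot16^\ell$.*
2. *W.h.p., $\|e_s\|_0\le2\eta q$ for all $s$, and $\|G\|_2^2\le2(q+F^4)$.*
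3. *Under A1, tests of size $M^{O(\ell)}$ have advantage $o(1)$ in distinguishing $(A,Z)$ from $(A,U)$, where $U$ is an independent uniform sign matrix.*

The second supporting result supplies the last step. It places no bound on the conditioning or bit length of the dictionary. Let $\mathcal U(D)$ be the union of the subspaces spanned by at most $T'$ columns of $D$.

**Theorem 6 (Incompressibility of Noise).** *Let $U\in\mathbb R^{q\times S}$ have independent columns distributed as $u$. Suppose that $q\to\infty$, $1\le T'\le q$, and*
$$qK'\big(q\log(K'+1)+\log S\big)=o(S).\tag{5}$$

1. *Fix a measurable function $\rho$, and let $H_D=\{v:\operatorname{dist}(v,\mathcal U(D))^2\le\rho(v)\}$. W.h.p., simultaneously for all $D\in\mathbb R^{q\times K'}$, the fraction of columns in $H_D$ is $\mathbb P(u\in H_D)+o(1)$.*
2. *Let the entries of $u$ be independent uniform signs or independent standard Gaussians. Fix $\epsilon\in(0,1)$, and suppose that $T'\log(2K'+2)\le\epsilon q/16$. Then w.h.p. every $(K',T')$-representation of $U$ has error at least $1-\epsilon$.*

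*Remark 1.* In Theorems 1–3 the samples are independent and identically distributed given the keys. By Theorem 6(1) with $\rho=0$, any dictionary that fits them exactly, within the true budgets, also fits a fresh sample with probability $1-o(1)$. The data therefore contain enough information to learn, and the obstruction is computational.

## V. Conclusion

We have shown, under the stated assumptions, that an exact union-of-subspaces structure does not make dictionary learning tractable. This remains true with polynomially many extra atoms, relaxed sparsity, and unrestricted communication. A guarantee that K-SVD or cloud K-SVD fits sparse data accurately must therefore use further properties of the coefficients.

Two questions remain. We do not know whether the nearly total error of Theorem 1 can be forced, under the same assumption, for the well-conditioned dictionaries of Theorem 2. We also do not know whether the exponents $c$ in Theorems 1 and 4 can be made independent of the learner's polynomial budget.

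## Appendix A: Proof of Theorem 5

We first reduce the advantage allowed by A1.

**Lemma 1.** *Assume A1, and let $1/\kappa\le\ell\le\kappa\log M$. For large $M$, a test of size $M^{O(\ell)}$ given $S\le M^{\kappa\ell/5}$ of the pairs in A1 has advantage less than $M^{-\kappa\ell/4}$.*

*Proof.* Suppose a test has advantage $\zeta\ge M^{-\kappa\ell/4}$. Split an instance of A1 into $B=\Omega(M^{4\kappa\ell/5})$ batches of $S$ pairs. For each batch, draw a fresh uniform $t'\in\{\pm1\}^M$ and multiply the label of each $A_s$ by $\prod_{i\in A_s}t'_i$. Noisy parities become independent batches with independent uniform keys, and uniform labels stay uniform.

Run the test on every batch, and compare its acceptance rate with the midpoint of its two acceptance probabilities. Since $B\zeta^2\to\infty$, Hoeffding's inequality gives advantage $1-o(1)$. The total size is $M^{O(\ell)}$, contradicting A1. ∎

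*Proof of Theorem 5.* For integers $j$ and $k\ge0$ we have $|\binom jk|\le2^{|j|+k}$. Hence $|p(w)|\le2^{\ell+2\Delta+1}\le16^\ell$ for $w\in\{0,\dots,\ell\}$. For uniform $t\in\{\pm1\}^\ell$, Hoeffding's inequality and (2) give
$$\mathbb P\Big(p(w(t))\ne\prod_i t_i\Big)\le2e^{-\Delta^2/(2\ell)}=2e^{-\Delta/(2r)}\le\tfrac12.\tag{6}$$
Parseval's identity applied to (3) gives $\|\phi_s\|_2^2=\mathbb E\,p(w(t))^2\in[1/2,256^\ell]$. The sparsity bound holds because $A_s$ has $2^\ell$ subsets. Each entry of $E$ equals $\pm1-p(w)$ for some $w\in\{0,\dots,\ell\}$. This proves part 1.

Given $A_s$, the entries of $e_s$ are independent. By (6), each is nonzero with probability at most $2e^{-\Delta/(2r)}+M^{-\kappa}$. This is at most $\eta$, because $M^{-\kappa}\le e^{-\ell}$. The Chernoff bound gives
$$\mathbb P(\|e_s\|_0>2\eta q)\le e^{-\eta q/3}\le S^{-2},$$
and we take a union bound over $s$.

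The rows of $G$ are independent, with second moment matrix $I$ and squared norm $F$. Hence $\mathbb E\|G^{\mathsf T}G-qI\|_F^2\le qF^2$. By Markov's inequality, with probability at least $1-F^{-2}$,
$$\|G^{\mathsf T}G-qI\|_F\le F^2\sqrt q.\tag{7}$$
In that case $\|G\|_2^2\le q+F^2\sqrt q\le2(q+F^4)$. This proves part 2.

For part 3, replace the rows of $Z$ by uniform rows, one at a time. Given $A$, all rows other than the one being replaced can be generated with fresh keys. Lemma 1 thus bounds the advantage at each step by $M^{-\kappa\ell/4}$. The total is at most $qM^{-\kappa\ell/4}=o(1)$. ∎

## Appendix B: Proof of Theorem 6

We use two results from the literature.

**Proposition 1** [25, Theorem 6.2.1]. *If $h\ge v\ge2$, then $h$ real polynomials of degree at most $k$ in $v$ variables have at most $(50kh/v)^v$ sign patterns in $\{-1,0,1\}^h$.*

**Proposition 2** [26]. *Suppose a class of events induces at most $\Pi$ subsets of any $2S$ points, and $S\ge2/\zeta^2$. For $S$ independent samples, the probability that the frequency of some event in the class differs from its probability by more than $\zeta$ is at most $4\Pi e^{-S\zeta^2/8}$.*

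*Proof of Theorem 6.* Write $\Gamma(B)=\det(B^{\mathsf T}B)$, and let $D_I$ be the submatrix of $D$ with columns in $I$. A point $v$ belongs to $H_D$ exactly when some $I$ with $|I|\le T'$ satisfies
$$\Gamma(D_I)>0\quad\text{and}\quad\Gamma([D_I\ v])-\rho(v)\Gamma(D_I)\le0.$$
There are at most $(K'+1)^{T'}$ sets $I$. For $2S$ fixed points, all memberships are therefore determined by the signs of $(2S+1)(K'+1)^{T'}$ polynomials. These have degree at most $2T'$ in the $qK'$ entries of $D$. Proposition 1 and (5) give $\log\Pi=o(S)$, and Proposition 2 proves part 1.

For part 2, let $P$ be an orthogonal projection of rank at most $T'$, and let $z\sim\mathcal N(0,I_q)$ be independent of $u$. In both cases $\mathbb Ee^{\langle v,u\rangle}\le e^{\|v\|_2^2/2}$ for all $v$. Hence
$$\mathbb E e^{\|Pu\|_2^2/4}=\mathbb E e^{\langle Pz,u\rangle/\sqrt2}\le\mathbb E e^{\|Pz\|_2^2/4}\le2^{T'/2}.$$
Take $\rho(v)=\|v\|_2^2-\epsilon q/2$. Markov's inequality and a union bound give, for every $D$,
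$$\mathbb P(u\in H_D)\le(K'+1)^{T'}2^{T'/2}e^{-\epsilon q/8}\le e^{-\epsilon q/16}.$$
W.h.p., $\|U\|_F^2=(1+o(1))qS$, and all but $o(S)$ columns have squared norm $(1+o(1))q$. By part 1, for every $D$, all but $o(S)$ columns then have squared distance at least $(1-\epsilon/2-o(1))q$ from $\mathcal U(D)$. ∎

## Appendix C: Proof of Theorem 1

Set
$$r=\Big\lceil\frac{10(a+1)}\kappa\Big\rceil,\qquad c=\frac1{6r^2},\qquad\Delta=\Big\lfloor\frac{\log_2(T_0/2)}r\Big\rfloor,\qquad\eta=T_0^{-3c}.$$
Let $M\to\infty$, and put $K=M^{2\Delta}$, $S=K^{a+1}$, and $n=q=\lceil T_0^{1+2c}\log M\rceil$. Let $Y=Z$ be the output of Algorithm 1.

We check the hypotheses of Theorem 5 for large $T_0$. The choice of $r$ gives $S\le M^{\kappa\ell/5}$. Next,
$$\frac{\Delta}{2r}\ge\frac{\log T_0}{2r^2\log2}-1,\qquad\frac1{2r^2\log2}>3c,$$
so $3e^{-\Delta/(2r)}\le\eta$. Finally, $\eta q\ge T_0^{1-c}\log M\ge12\Delta(a+1)\log M=6\log S$.

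*The representation.* W.h.p., each $e_s$ has at most $2\eta q\le3T_0^{1-c}\log M$ nonzero entries. Split it into at most $\lfloor T_0/2\rfloor$ vectors with disjoint supports, each having at most $h=\lceil7T_0^{-c}\log M\rceil$ nonzero entries. By Theorem 5(1), the number of possible such vectors is at most
$$\Big(\frac{e(2\ell+2)q}{h}\Big)^h\le T_0^{3h}\le M^{24T_0^{-c}\log T_0}\le M.$$
Let $D$ consist of these vectors and the columns of $G$. It has at most $(M+1)^\Delta+M\le K$ atoms. By (4), each $y_s$ is an exact combination of at most $2^\ell+T_0/2\le T_0$ atoms. After normalizing the atoms,
$$\|x_s\|_2^2=q\|\phi_s\|_2^2+\|e_s\|_2^2\le5\cdot256^\ell q\le T_0^8\|y_s\|_2^2.$$
This proves part 1. Part 2 follows from Theorem 5(3).

*The lower bound.* For $K'=K^a$ and $T'=T_0^{1+c}$, condition (5) holds. Moreover, for large $T_0$,
$$T'\log(2K'+2)\le3a\Delta T_0^{1+c}\log M\le\epsilon q/16.$$
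Consider the test that runs the learner and accepts if it returns a $(K',T')$-representation with error less than $1-\epsilon$. By Theorem 6(2), this test accepts a uniform sign matrix with probability $o(1)$. By part 2, it also accepts $Y$ with probability $o(1)$. ∎

## Appendix D: Proof of Theorem 2

Set $r=\lceil100(a+3)/(\kappa\gamma)\rceil$ and $C=63r^2$. Run Algorithm 1 with
$$\Delta=\lceil10r\log g\rceil,\qquad M=\lfloor n^{\gamma/(8\Delta)}\rfloor,\qquad q=g^3T_0,$$
and let $\eta=3g^{-5}$.

For large $n$ we have $M\ge n^{\gamma/(16\Delta)}$, and so $M^{\kappa\ell/5}\ge n^{\kappa\gamma r/80}\ge S\ge q$. We have $\ell\le\kappa\log M$, because $\ell=O(\log^{1/3}n)$ and $\log M=\Omega(\log^{2/3}n)$. Also $3e^{-\Delta/(2r)}\le\eta$ and $\eta q=3T_0/g^2\ge6\log S$. Thus Theorem 5 applies, and polynomial size in $n$ is size $M^{O(\ell)}$. Using $\ell\le11r^2\log g$, we also obtain
$$F^4\le n^\gamma,\qquad F+q\le n,\qquad2^\ell+2\eta q\le T_0,\qquad64\cdot256^\ell\le g^C.$$

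Choose a power of two $\theta$ with $\delta/2\le\theta\sqrt{2(q+F^4)}\le\delta$. Using row blocks of heights $F$, $q$, and $n-F-q$, define
$$Y=\begin{bmatrix}\Phi\\\theta Z\\0\end{bmatrix},\qquad X=\begin{bmatrix}\Phi\\\theta E\\0\end{bmatrix},\qquad B=\begin{bmatrix}0&0&0\\\theta G&0&0\\0&0&0\end{bmatrix}.$$
By (4), $Y=(I+B)X$. W.h.p., $\|B\|_2\le\delta$ and $\|x_s\|_0\le2^\ell+2\eta q\le T_0$ for all $s$. This proves part 1.

For part 2, let $W=B-B^{\mathsf T}$. This matrix is skew-symmetric, with $\|W\|_2=\|B\|_2\le\delta$. Hence $e^W$ is orthogonal and $\|e^W-I-W\|_2\le\delta^2/2$. Since $\theta\sqrt q\le\delta/\sqrt2\le\delta\|\phi_s\|_2$,
$$\theta\|e_s\|_2\le\theta\sqrt q+\delta\|\phi_s\|_2\le2\delta\|y_s\|_2.$$
It follows that $\|B^{\mathsf T}x_s\|_2\le2\delta^2\|y_s\|_2$. Also $x_s=(I-B)y_s$, so $\|x_s\|_2\le\frac32\|y_s\|_2$. Therefore
$$\|y_s-e^Wx_s\|_2\le\|B^{\mathsf T}x_s\|_2+\tfrac12\delta^2\|x_s\|_2\le3\delta^2\|y_s\|_2.$$

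For part 3, note that $Y$ is efficiently computable from $(A,Z)$ without the keys. By Theorem 5(3), it is indistinguishable from the matrix $Y^0$ obtained by replacing $Z$ with an independent uniform sign matrix $U$.

Let $K'=n^a$ and $T'=gT_0\le q/\log^2n$. Then (5) holds and $T'\log(2K'+2)=o(q)$. Restricting a representation of $Y^0$ to the middle block of rows gives a representation of $\theta U$. By Theorem 6(2) with $\epsilon=1/2$, w.h.p. every such representation leaves a squared residual of at least $\theta^2qS/2$. Furthermore,
$$\|Y^0\|_F^2\le2\cdot256^\ell S,\qquad\theta^2q\ge\frac{\delta^2}{16}\min\{1,q/F^4\}.$$
So w.h.p. every $(K',T')$-representation of $Y^0$ has error at least $\delta^2g^{-C}\min\{1,T_0/n^\gamma\}$. As in Appendix C, checking the learner's output transfers this bound to $Y$. ∎

## Appendix E: Proof of Theorem 3

*Part 1.* The samples are covered by at most $K^{T_0}$ subspaces of dimension at most $T_0$. Each of these may be replaced by the span of at most $T_0$ samples. Enumerate all such spans, and repeatedly choose one that contains the most uncovered samples. Each step covers at least a fraction $K^{-T_0}$ of the remaining samples, so at most $K^{T_0}(1+\log S)$ steps are needed. The samples spanning the chosen subspaces form the dictionary.

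*Part 2.* Let $M\to\infty$, and set
$$\ell=\lfloor T_0/3\rfloor,\quad n=\Big\lfloor\frac{\log M}{\log\ell}\Big\rfloor,\quad L=\lceil\log^3M\rceil,\quad K=3M,\quad S=\lfloor M^{\kappa\ell/5}\rfloor.$$
Draw $v_1,\dots,v_M$ independently and uniformly from $Q=\{0,\dots,2^L-1\}^n$. To form $y_s$, draw a uniform $\ell$-subset $A_s$ and reduce $\sum_{i\in A_s}v_i$ coordinatewise modulo $2^L$. Then flip each of the $nL$ binary digits independently with probability $M^{-\kappa}$. We can write
$$y_s=\sum_{i\in A_s}v_i-2^Lk_s+e_s,\qquad k_s\in\{0,\dots,\ell-1\}^n,$$
where $e_s$ is supported on the coordinates containing a flip.

The probability that some sample has more than $\ell$ flips is at most $S(nLM^{-\kappa})^\ell=o(1)$. Take as atoms the vectors $v_i$, the $\ell^n\le M$ possible vectors $k_s$, and the standard basis. There are at most $K$ atoms, and w.h.p. each sample uses at most $2\ell+1\le T_0$ of them.

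We next show that $Y$ is indistinguishable from a matrix with independent uniform columns in $Q$. Let $t_{j,l}\in\{0,1\}^M$ list the digit of weight $2^l$ in coordinate $j$ of $v_1,\dots,v_M$. These are independent uniform keys. Digit $(j,l)$ of $y_s$ is the noisy parity of $t_{j,l}$ on $A_s$, plus a carry, modulo two. The carry depends only on $A_s$ and on the keys $t_{j,l'}$ with $l'<l$.

Replace the digits by uniform bits, one pair $(j,l)$ at a time and in order of decreasing $l$. When $(j,l)$ is reached, the higher digits have already been replaced, so $t_{j,l}$ affects no other digit. Given a challenge as in Lemma 1, we can thus generate all other keys ourselves and add the carries to the challenge bits. The two cases of the challenge yield the distributions before and after this replacement. The total advantage is at most $nLM^{-\kappa\ell/4}=o(1)$.

Finally, let $K'=K^{\kappa T_0/20}$ and $T'=n-1$. For $T_0>20$ and large $M$ we have $K'\le M^{\kappa\ell/6}$, so (5) holds. A proper subspace contains at most a fraction $2^{-L}$ of $Q$. Hence, for uniform $u\in Q$ and every $D$,
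$$\mathbb P(u\in\mathcal U(D))\le(K'+1)^n2^{-L}=o(1).$$
By Theorem 6(1) with $\rho=0$, w.h.p. no $(K',T')$-representation reproduces more than $o(S)$ columns of the uniform matrix. The number of columns reproduced by a learner can be counted efficiently, so the conclusion transfers to $Y$. ∎

## Appendix F: Proof of Theorem 4

Let $m=\lceil B\log n\rceil$, where $B$ is a large constant depending on $a$, $b$, and $\kappa'$. Put $q=n-m$. Draw independent uniform unit vectors $w_1,\dots,w_q\in\mathbb R^m$ and independent $z_1,\dots,z_S\sim\mathcal N(0,I_m)$. With independent standard Gaussians $\xi_{js}$, define
$$t_{js}=\sqrt m\,\langle z_s,w_j\rangle,\qquad\beta_{js}=t_{js}+\xi_{js}/m\bmod1.$$
Let $f$ be the quantile function of the standard Gaussian distribution, and set
$$y_s=\big(z_s,\ f(\beta_{1s}),\dots,f(\beta_{qs})\big).$$

*Parts 2 and 3.* Replace the rows $(\beta_{js})_{s\le S}$ by uniform rows, one at a time. The other rows can be generated from the $z_s$ using fresh unit vectors. For large $B$, A2 bounds the total advantage by $n2^{-\kappa'm}=o(1)$. The final matrix has independent standard Gaussian entries, which proves part 2.

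We take $B$ large enough that this argument also covers a test that runs a learner of size $n^b$ and checks its output. For small $c$, Theorem 6(2) applies with $K'=n^a$ and $T'=cn/\log n$. Part 3 follows.

*Part 1.* Choose a real trigonometric polynomial $f_0$ of period one with $\int_0^1(f-f_0)^2\le\epsilon/10$. Let $k$ be its degree and $H$ the sum of the magnitudes of its Fourier coefficients. Both depend only on $\epsilon$.

The density of $\beta_{js}$ tends uniformly to one, and $f_0$ is Lipschitz. Therefore
$$\mathbb E\big(f(\beta_{js})-f_0(t_{js})\big)^2\le\epsilon/5+o(1),\qquad\mathbb Ef(\beta_{js})^2=1+o(1).$$
For fixed $j$, the pairs $(t_{js},\beta_{js})$ are independent and identically distributed, since their conditional law does not depend on $w_j$. The two squared quantities above have bounded variances. Chebyshev's inequality and a union bound over $j$ give, w.h.p.,
$$\sum_{j,s}\big(f(\beta_{js})-f_0(t_{js})\big)^2\le\epsilon nS/2,\qquad\|Y\|_F^2=(1+o(1))nS.\tag{8}$$

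Choose a constant $\alpha>0$ so small that $\Delta=\lfloor\alpha m\rfloor$ satisfies
$$\binom{m+\Delta}{\Delta}\le\big(e(1+1/\alpha)\big)^{\alpha m}\le n^{\epsilon/4}.$$
Let $f_1$ be the Taylor polynomial of $f_0$ at zero of degree $\Delta$, and put $\tau=\alpha/(50k)$. If $|t|\le\tau m$, then $2\pi k|t|\le(\Delta+1)/e^2$, and so
$$|f_0(t)-f_1(t)|\le H\frac{(2\pi k|t|)^{\Delta+1}}{(\Delta+1)!}\le He^{-\Delta}=o(1).\tag{9}$$

Call $(j,s)$ *exceptional* if $|t_{js}|>\tau m$. Since $\mathbb P(\|z_s\|_2>2\sqrt m)\le e^{-m/2}$ and $B$ is large, w.h.p. $\|z_s\|_2\le2\sqrt m$ for all $s$. Given such a $z_s$, the pairs $(j,s)$ are exceptional independently over $j$. By the spherical cap bound, each is exceptional with probability at most $2e^{-m\tau^2/8}$. This is at most $n^{-2c}$ for a small enough $c\in(0,1/4)$. The Chernoff bound then shows that w.h.p. every column has at most $2n^{1-2c}$ exceptional entries.

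Let $\psi_1,\dots,\psi_F$ be an orthonormal basis for the polynomials of degree at most $\Delta$ on the unit sphere, under the uniform probability measure. Then $F\le n^{\epsilon/4}$. By rotation invariance, $\sum_i\psi_i(w)^2=F$ for every unit vector $w$. Define $G_{ji}=\psi_i(w_j)$.

Let the atoms be the standard basis of $\mathbb R^n$ together with the columns of $G$, each preceded by $m$ zeros. The proof of (7) applies to this $G$. Hence w.h.p. the coherence is at most
$$\max\big\{2F^2/\sqrt q,\ \sqrt{2F/q}\big\}\le n^{-1/2+\epsilon}.$$

For each $s$, the function $w\mapsto f_1(\sqrt m\langle z_s,w\rangle)$ has degree at most $\Delta$. So the vector $(f_1(t_{js}))_{j\le q}$ is a combination of the columns of $G$. Start from this combination, and use standard basis atoms to match the first $m$ coordinates and all exceptional coordinates exactly. The number of atoms used is at most $F+m+2n^{1-2c}\le n^{1-c}$. By (8) and (9), the error is at most $\epsilon/2+o(1)\le\epsilon$. ∎
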